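# Rational Players, Polynomial Optimizers

Claude

*Autonomous unpublished manuscript*

## Spectral filtering from few projections of the data

**Abstract.** $\mu$-EigenGame obtains unbiased updates by ceasing to be a gradient method. We measure what this freedom can be worth when the task is to apply a function of a $d\times d$ covariance matrix to a known vector. Utilities may see the data only through that vector and $r$ learned projections, and must give a correct answer for every admissible covariance. For $d\ge10r+2$, we prove that no continuous objective on a compact set, and no hierarchy of such objectives, beats polynomials of degree $8r$ on the middle half of the spectral range by more than an exponentially small term. Zero-sum games with unbiased updates instead attain the error of rational functions of degree $r$. For principal component projection with gap $g$, the resulting separation is exponential: optimizing needs $r=\Theta(\min\{d,g^{-1}\log(1/\epsilon)\})$, while a game needs $O(\log(1/g)\log(1/\epsilon))$. Moreover, unless $r\ge d/2-O(1/g)$, every such objective that is $L$-Lipschitz in the covariance has, on some input, a point of constant error within $Le^{-\Omega(1/g)}$ of optimal. We also determine the order of the number of projections needed to replace the stop-gradient of linear one-step temporal-difference learning.

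## 1 Introduction

Many uses of an eigendecomposition need only a *spectral filter*, that is, a function of the covariance matrix applied to a vector. Projecting onto the leading principal components is one example. When the matrix is too large to store, the natural methods keep a few vectors and update them from minibatches. Each vector costs memory and one matrix-vector product per step.

EigenGame (Gemp et al., 2021) assigns such vectors to players in a hierarchy, where each player optimizes given its parents. Its successor $\mu$-EigenGame (Gemp et al., 2022) replaces the gradients by updates that are linear in the covariance, and therefore unbiased. These updates come from utilities only with the help of a stop-gradient. Its authors propose designing updates directly, as an alternative to designing objectives.

PCA cannot show that this alternative is ever necessary, because PCA also has good objectives. Nor is it enough to observe that a given update is not a gradient. Some other loss, perhaps nonconvex and with many auxiliary parameters, might have the same solution. A separation has to rule out all such losses at once.

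We do this at a fixed *width*, the number of directions through which the utilities see the data.

**Our contributions**: In sufficiently high dimension, we show that **objectives and hierarchies can only produce rational filters with real poles** (Theorem 2). Away from the ends of the spectral range, this limits them to polynomial approximation rates (Theorem 3). Games with unbiased updates can place poles anywhere off that range (Theorem 1). For principal component projection, this gives an **exponential separation in width**. Wider objectives can be accurate, but up to width nearly $d/2$ they are exponentially flat relative to their sensitivity to the data (Theorem 4). We also apply the method to temporal-difference learning (Theorem 5). The lower bounds are worst-case statements in the model of Section 2, and they are the new part of this work. The upper bounds adapt known constructions.

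## 2 Preliminaries and related work

The covariance $C$ has eigenvalues in a known interval. Let $H$ be the affine rescaling of $C$ that maps this interval to $[-1,1]$. Minibatches give unbiased estimates $H_t$ of $H$. Fix a compact set $K\subseteq[-1,1]$, a continuous function $f$ on $K$ and a unit vector $b\in\mathbb R^d$. Call $H$ *admissible* if it is symmetric with spectrum in $K$. The goal is to compute $f(H)b$.

In *principal component projection* (PCP) with the threshold at the midpoint, $f=\operatorname{sgn}$ and $K=K_g=[-1,-g]\cup[g,1]$. The projection of $b$ is then $(b+\operatorname{sgn}(H)b)/2$.

Frostig et al. (2016) reduced PCP to ridge regressions, and Allen-Zhu and Li (2017) lowered their number to $\tilde O(1/g)$. This is optimal among polynomial approximations of the sign function (Eremenko and Yuditskii, 2007). The closest work to ours is Jin and Sidford (2019). They use Zolotarev's rational functions to reduce PCP to $O(\log(1/g)\log(1/\epsilon))$ *asymmetric* linear systems. We show that no cleverer sequence of optimization problems in our model can replace those systems.

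Lower bounds on matrix-vector products (Nemirovsky, 1992; Braverman et al., 2020; Dereziński et al., 2026) do not address this question. Our optimizer may use unlimited products, and at width one it already solves positive definite systems exactly. Elicitation complexity (Frongillo and Kash, 2021) counts the parameters of a loss, which we leave unrestricted. Later work on EigenGame extends it to generalized eigenproblems (Gemp et al., 2023) and analyzes parallel deflation (Liao et al., 2025).

**Notation**: $\mathcal P_n$ denotes the polynomials of degree at most $n$, and $\mathcal E_n(f;K)$ is the least uniform error on $K$ of such a polynomial. $\mathcal R_n(f;K)$ is the infimal error of real quotients $p/q$ with $p,q\in\mathcal P_n$ and $q\neq0$ on $[-1,1]$. We write $\mathsf T_n,\mathsf U_n$ for the Chebyshev polynomials and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Throughout, $r\ge1$.

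**Width.** A strategy profile $\theta=(\theta_1,\dots,\theta_k)$ determines an output $y(\theta)\in\mathbb R^d$. It also determines a subspace $V_\theta$ spanned by $b$ and at most $r$ other vectors, with orthogonal projector $P_\theta$. Both maps are arbitrary.

**Definition 1 (Hierarchies and objectives).** A game has *width $r$* if each utility $u_i(\theta;H)$ depends on $H$ only through $P_\theta HP_\theta$. It is a *hierarchy* if the strategy sets are compact, the utilities are jointly continuous, and $u_i$ does not depend on $\theta_{i+1},\dots,\theta_k$. An *objective* is a hierarchy with one player. A hierarchy is *$\epsilon$-accurate* if $\|y(\theta)-f(H)b\|\le\epsilon$ for every admissible $H$ and every pure Nash equilibrium $\theta$.

Utilities may be nonconcave in $\theta$ and nonlinear in $H$. Here are three examples of bounded width.

- The EigenGame utilities use $C$ only through the numbers $\hat v_i^\top C\hat v_j$, so $k$ players have width $k$.
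- For centered Gaussian data, the expectation of any minibatch loss on the outputs of a network with $r$ first-layer units has width $r$, whatever the batch size.
- A utility that is affine in $H$ and computed from $r$ products $Hv_j$ has the form $c+\sum_j z_j^\top Hv_j$, so it has width $2r$.

**Definition 2 (Update rules).** An *update rule of width $r$* is a vector field $\Delta(\theta;H)$ that depends on $H$ only through $HP_\theta$. It is *$\epsilon$-accurate* if for every admissible $H$ it has a zero, and every zero satisfies $\|y(\theta)-f(H)b\|\le\epsilon$.

## 3 An unbiased game for every rational filter

### 3.1 Two vectors for two poles

For $\tau\in\mathbb R$ and $s>0$, let $v$ maximize and $w$ minimize
$$\varphi(v,w)=b^\top v-\tfrac s2\|v\|^2+\tfrac s2\|w\|^2-w^\top(H-\tau I)v .$$
Simultaneous gradient play follows
$$\Delta_v=b-sv-(H-\tau I)w,\qquad \Delta_w=(H-\tau I)v-sw.\tag{1}$$
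This is the gradient of the pseudo-utility $\varphi(v,\mathrm{sg}[w])-\varphi(\mathrm{sg}[v],w)$, where $\mathrm{sg}$ stops gradients. It is affine in $H$, so minibatch updates are unbiased and can be averaged across devices. Setting (1) to zero gives the asymmetric system of Jin and Sidford, with unique solution
$$v=s\big((H-\tau I)^2+s^2I\big)^{-1}b,\qquad w=(H-\tau I)\big((H-\tau I)^2+s^2I\big)^{-1}b.\tag{2}$$

**Theorem 1 (Rational rates for games).**

(a) For every $\epsilon>\mathcal R_r(f;K)$ there is a strongly concave-convex zero-sum game of width $r$, affine in $H$, whose gradient play is an $\epsilon$-accurate update rule of width $r$.

(b) Let $K=[-1,1]$, $N\ge1$ and $d\ge N+r+1$. Every $\epsilon$-accurate update rule of width $r$ satisfies
$$\mathcal R_{r+1}(f;K)\le3N^4\big(\epsilon+\mathcal E_N(f;K)\big).$$

(c) For PCP with $g<1/4$ and $d\ge2r+3$, every $\epsilon$-accurate update rule of width $r$ satisfies
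$$\epsilon\ge\frac1{9(r+2)^2}\exp\Big(-\frac{\pi^2(r+1)}{\log(1/(4g))}\Big).$$

*Proof of (a).* Take $p/q$ with error below $\epsilon$, and perturb $q$ so that it has exactly $r$ simple roots. Use one copy of $\varphi$ for each pair of poles $\tau\pm is$. For each real pole $1/a$, where $|a|<1$, give the maximizer a vector with payoff $b^\top v-\frac12v^\top(I-aH)v$. Add all the payoffs. By (2) and partial fractions, $(p/q)(H)b$ is a fixed linear combination of $b$ and the $r$ equilibrium vectors. ∎

Part (b) is a converse for smooth filters, where $\mathcal E_N$ decays rapidly. Parts (b) and (c) are proved in Appendix D.

### 3.2 Projection from minibatches

For the sign function, the construction of Newman (1964) gives explicit poles and weights. Both lemmas below are proved in Appendix A.

**Lemma 1 (Few poles).** Let $g\le1/2$, let $m\ge2$ be even, and put $r=m\lceil\log_2(1/g)\rceil$. There are $s_l\in[g/r,r]$ and $c_l>0$ with $\sum_lc_l\le1+r^2$ such that
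$$R(x)=\sum_{l=1}^{r/2}\frac{c_l\,x}{x^2+s_l^2}$$
is within $3^{1-m}$ of $\operatorname{sgn}$ on $K_g$.

> **Algorithm 1** (projection game)
> 1. Given: estimates $H_t$, vector $b$, step size $\eta$, iterations $T$. Set all $v_l,w_l$ to $0$.
> 2. For $t=1,\dots,T$, and for $l=1,\dots,r/2$ in parallel:
> $\quad(v_l,w_l)\leftarrow(v_l,w_l)+\eta\,(b-s_lv_l-H_tw_l,\;H_tv_l-s_lw_l)$.
> 3. Return $y_T=\sum_lc_lw_l$.

**Lemma 2 (Stochastic convergence).** Let $H$ have spectrum in $K_g$. Let the $H_t$ be independent and unbiased, with $\mathbb E\|(H_t-H)v\|^2\le\sigma^2\|v\|^2$ for all $v$. If $\eta\le g/\big(r(r^2+1+2\sigma^2)\big)$, then
$$\mathbb E\|y_T-R(H)b\|^2\le\frac{(1+r^2)^2}{g^2}\Big(e^{-\eta Tg/r}+\frac{2\eta\sigma^2r}{g}\Big).$$

The game therefore reaches error $\epsilon$ from a number of minibatches polynomial in $1/g$, $1/\epsilon$ and $\sigma$.

## 4 What optimizing can compute

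### 4.1 Hierarchies find only real poles

The following theorem underlies the width lower bounds. It does not assume that the strategies lie in a Krylov space, or that the utilities are invariant under rotations.

**Theorem 2 (Real poles).** Let $\pm1\in K$, let $\nu$ be a probability measure on $n$ points of $K$, and let $d\ge n+2r$. If a hierarchy of width $r$ is $\epsilon$-accurate, then there are $a_1,\dots,a_r\in[-1,1]$ and $h\in L^2(\nu)$ such that
$$\|f-h\|_\nu\le\epsilon,\qquad\|h\|_\nu\le\|f\|_\nu,\qquad qh\in\mathcal P_r\ \text{ on }\operatorname{supp}\nu,$$
where $q(x)=\prod_{j=1}^r(1-a_jx)$. The same holds if $f$ and the output are complex.

*Proof.* Identify $\mathbb R^d$ with $L^2(\nu)\oplus\mathbb R^{d_+}\oplus\mathbb R^{d_-}$, where $d_\pm\ge r$ and $b$ is the constant function $1$. Let $\Pi$ project onto the first block, and let $J$ be multiplication by $x$ on that block. Put
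$$H_0=J\oplus I\oplus(-I),\qquad\mathcal O=\{U^\top H_0U:\ U\text{ orthogonal},\ Ub=b\}.$$
The set $\mathcal O$ is compact and its members are admissible. The target for $U^\top H_0U\in\mathcal O$ is $U^\top f$, where $f$ is viewed as a vector in the first block.

*Step 1: choose the data the players like best.* Let $(\theta^*,H^*)$ maximize $(u_1,\dots,u_k)$ lexicographically over all profiles and all $H\in\mathcal O$. A maximizer exists by compactness and continuity. Write $V=V_{\theta^*}$ and $P=P_{\theta^*}$.

Suppose $H\in\mathcal O$ and $PHP=PH^*P$. Then $(\theta^*,H)$ is also a lexicographic maximizer. A deviation by player $i$ leaves $u_1,\dots,u_{i-1}$ unchanged, so it cannot increase $u_i$. Hence $\theta^*$ is an equilibrium for every such $H$.

*Step 2: construct many such matrices.* Call a linear map $Q:V\to L^2(\nu)$ *feasible* if $Qb=b$ and, for both signs,
$$(Qv)^\top(I\pm J)Qv\le v^\top(I\pm H^*)v\qquad\text{for all }v\in V.\tag{3}$$
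If $H^*=U_*^\top H_0U_*$, then $Q_*=\Pi U_*|_V$ is feasible, because $I\pm H_0$ is block diagonal and positive semidefinite. We claim that
$$\operatorname{dist}(f,QV)\le\epsilon\qquad\text{for every feasible }Q.\tag{4}$$

The two slacks in (3) are positive semidefinite forms that vanish at $b$, so they have rank at most $r$. Write them as $2\|Q_\pm v\|^2$ with $Q_\pm:V\to\mathbb R^{d_\pm}$. The map $\tilde Q=(Q,Q_+,Q_-)$ fixes $b$ and satisfies
$$(\tilde Qv)^\top(I\pm H_0)\tilde Qv=v^\top(I\pm H^*)v .$$
Adding the two identities shows that $\tilde Q$ is an isometry. Extend it to an orthogonal matrix $U_1$. Then $U_2=U_1(2P-I)$ is a second extension.

Subtracting the two identities shows that both matrices $U_i^\top H_0U_i\in\mathcal O$ have compression $PH^*P$. By Step 1, both targets $U_i^\top f$ are within $\epsilon$ of $y(\theta^*)$. Therefore
$$2\epsilon\ge\|U_1^\top f-U_2^\top f\|=2\|(I-P)U_1^\top f\|=2\operatorname{dist}(f,\tilde QV)\ge2\operatorname{dist}(f,QV).$$
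The last step applies $\Pi$, which fixes $f$. This proves (4).

*Step 3: take the smallest feasible map.* The feasible maps form a nonempty compact set. Let $Q$ have the least Frobenius norm among them, and put $Y=QV$.

We construct subspaces $\mathbb Rb=S_0\subset S_1\subset\cdots$ of $Y$ with $\dim S_j=j+1$ and $q_jS_j\subseteq\mathcal P_j$, where $q_j=\prod_{l\le j}(1-a_lx)$. Suppose $S_j\ne Y$. Let the columns of $Z$ be a basis of a complement of $S_j$ in $Y$, and put $S^+=S_j+JS_j$.

For a matrix $D$ of the same shape as $Z$ with columns orthogonal to $S^+$, define a map on $Y$ by
$$\Gamma_t(v_0+Zc)=v_0+Zc+tDc\qquad(v_0\in S_j).$$
Since $(I\pm J)v_0\in S^+$, applying $\Gamma_t$ changes the quadratic form of $I\pm J$ by exactly
$$t\,c^\top\Psi_\pm(D)c+t^2c^\top D^\top(I\pm J)Dc,\qquad\Psi_\pm(D)=D^\top(I\pm J)Z+Z^\top(I\pm J)D.$$
Suppose both matrices $\Psi_\pm(D)$ were negative definite. Then $\Gamma_tQ$ would be feasible for small $t>0$. Its Frobenius norm would be smaller, since the two forms add up to $2\|\cdot\|^2$. This contradicts minimality.

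So the linear space of pairs $(\Psi_+(D),\Psi_-(D))$ misses the open cone of negative definite pairs. By separation, there are $M_\pm\succeq0$, not both zero, with
$$\operatorname{Tr}M_+\Psi_+(D)+\operatorname{Tr}M_-\Psi_-(D)=0\quad\text{for all such }D.$$
Put $M=M_++M_-$ and $M'=M_--M_+$. The identity says that the columns of $ZM-JZM'$ lie in $S^+$.

We have $-M\preceq M'\preceq M$, and $M'$ vanishes on $\ker M$. The generalized eigenproblem on the range of $M$ therefore gives $c$ and $a\in[-1,1]$ with $M'c=aMc$ and $Mc\ne0$. The vector $v=ZMc$ lies in $Y\setminus S_j$, and $(I-aJ)v\in S^+$. Set $a_{j+1}=a$ and $S_{j+1}=S_j+\mathbb Rv$. Since $q_jS^+\subseteq\mathcal P_{j+1}$, we get $q_{j+1}S_{j+1}\subseteq\mathcal P_{j+1}$.

The chain reaches $Y$ in at most $r$ steps. Set any remaining $a_j$ to zero, and let $h$ be the orthogonal projection of $f$ onto $Y$. Now (4) gives the theorem. For complex $f$, take all distances and projections in the complexified spaces. ∎

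Several ingredients have precedents. Step 1 resembles the extremal argument for ordered lists of certificates in communication complexity (Impagliazzo and Williams, 2010). Reflections are standard in oracle lower bounds (Nemirovsky, 1992). Real poles also arise when operators contract two quadratic norms at once (Donoghue, 1967).

### 4.2 Real poles give polynomial rates

**Theorem 3 (Polynomial rates for hierarchies).**

(a) For every $\epsilon>\mathcal E_r(f;K)$ there is an $\epsilon$-accurate objective of width $r$ that is affine in $H$.

(b) If $K=[-1,1]$ and $d\ge10r+2$, every $\epsilon$-accurate hierarchy of width $r$ satisfies
$$\epsilon\ge\mathcal E_{8r}\big(f;[-\tfrac12,\tfrac12]\big)-2^{-r}\|f\|_\infty .$$

(c) For PCP with $d\ge4r+2$, every $\epsilon$-accurate hierarchy of width $r$ satisfies
$$\epsilon\ge\mathcal E_{2r}(\operatorname{sgn};K_g)\ge\frac13\Big(\frac{1-g}{1+g}\Big)^{2r}.$$

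The proof is in Appendix B. For PCP, parts (a) and (c) place the best possible error between the polynomial errors of degrees $2r$ and $r$.

### 4.3 Wide objectives are flat

The objective in Theorem 3(a) uses weights that decay exponentially. The next theorem shows that such a range of scales is unavoidable, even with a great deal of spare width. It makes no accuracy assumption, and its proof is in Appendix C.

**Theorem 4 (Flatness).** Let $\pm1\in K$, let $K'=K\cap[-\frac12,\frac12]$ be nonempty, and let $d\ge n+2r+4$. Let $u$ be an objective of width $r$ with $|u(\theta;H)-u(\theta;H')|\le L\|H-H'\|_F$ for all $\theta$ and all admissible $H,H'$. Then there are an admissible $H$ and a point $\theta$ with
$$u(\theta;H)\ge\max_{\theta'}u(\theta';H)-2L\,3^{-n}\qquad\text{and}\qquad\|y(\theta)-f(H)b\|\ge\mathcal E_n(f;K').$$

Bounded losses on Gaussian data satisfy the Lipschitz condition automatically. Take $C=2I+H$, and a loss with values in $[-1,1]$ on $n'$ independent samples. Since $C,C'\succeq I$, the divergence between $\mathcal N(0,C)$ and $\mathcal N(0,C')$ is at most $\frac12\|C-C'\|_F^2$. Pinsker's inequality then gives $L=\sqrt{n'}$.

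## 5 Applications

**Principal component projection.**

**Corollary 1.** Let $0<g\le1/8$ and $0<\epsilon\le1/4$.

(a) The least width of an $\epsilon$-accurate objective, and that of an $\epsilon$-accurate hierarchy, is $\Theta(\min\{d,\,g^{-1}\log(1/\epsilon)\})$.

(b) A zero-sum game with unbiased updates is $\epsilon$-accurate at width $O(\log(1/g)\log(1/\epsilon))$. If $\epsilon\le g$, every $\epsilon$-accurate update rule has width $\Omega(\min\{d,\,\log(1/g)\log(1/\epsilon)\})$.

(c) If $d\ge2r+4+1/(9g)$, then every objective as in Theorem 4 has, for some admissible $H$, a point of error at least $1/5$ whose value is within $6L\,3^{-1/(9g)}$ of the maximum.

*Proof.* (a) The lower bound is Theorem 3(c). For the upper bound, polynomials of degree $O(g^{-1}\log(1/\epsilon))$ approximate $\operatorname{sgn}$ within $\epsilon/2$ on $K_g$ (Gilyén et al., 2019, Lemma 25), so Theorem 3(a) applies. At width $d$, maximizing $2\operatorname{Tr}(\theta H)-\|\theta\|_F^2$ over admissible $\theta$ recovers $H$ itself.

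(b) The upper bound is Lemma 1 with Theorem 1(a). By Theorem 1(c), at least one of the following holds:
$$d<2r+3,\qquad 9(r+2)^2\ge\epsilon^{-1/2},\qquad 2\pi^2(r+1)\ge\log(1/(4g))\log(1/\epsilon).$$
Each implies the lower bound. For the second, use $\epsilon^{-1/4}=\Omega(\log^2(1/\epsilon))$ and $\epsilon\le g$.

(c) Apply Theorem 4 with $n=\lfloor1/(9g)\rfloor$. Here $K'=\frac12K_{2g}$, so inequality (8) in Appendix B gives $\mathcal E_n\ge\frac13\big(\frac{1-2g}{1+2g}\big)^n\ge\frac15$. ∎

A sequence of ridge regressions whose inputs depend continuously on earlier outputs is a hierarchy. Part (a) therefore shows that the $\tilde O(1/g)$ calls of Allen-Zhu and Li are optimal up to logarithms in high dimension. This remains true if each call may solve any nonconvex problem of constant width.

**Temporal-difference learning.** Let $\phi,\phi'\in\mathbb R^d$ be the features of consecutive states, each with identity second moment, and let the reward be $b^\top\phi$. Then $F=\mathbb E[\phi\phi'^\top]$ has norm at most one. With discount $\gamma\in(0,1)$, the expected TD(0) update (Sutton, 1988) is $b-(I-\gamma F)w$. It has width one, and its only zero is $w^*=(I-\gamma F)^{-1}b$.

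This update is not a gradient in general (Barnard, 1993), although it is one for reversible dynamics (Ollivier, 2018). We ask for the cost of *any* replacement by optimization. Apply Definition 1 with $F$ in place of $H$, with all $\|F\|\le1$ admissible and with target $w^*$. For Gaussian features, this covers losses on independent one-step transitions that see the reward and $r$ linear heads at both states.

**Theorem 5 (Replacing the TD stop-gradient).** Let $\rho=\gamma/(1+\sqrt{1-\gamma^2})$. If $d\ge16r+4$ is even, every $\epsilon$-accurate hierarchy of width $r$ has
$$\epsilon\ge\rho^{4r+1}/\sqrt{1-\gamma^2}.$$
For even $r$, some hierarchy of width $r$ has error at most $2\rho^r/(1-\gamma)$.

The proof is in Appendix E. For even $d$, $\gamma\ge1/2$ and $\epsilon\le1/2$, the least width is therefore
$$\Theta\Big(\min\Big\{d,\ \frac1{\sqrt{1-\gamma}}\log\frac1{(1-\gamma)\epsilon}\Big\}\Big).$$
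An exact solution needs width $\Omega(d)$.

## 6 Discussion

### 6.1 What a hierarchy buys, and what a cycle buys

For PCP, a hierarchy saves at most a constant factor in width over an objective. It does, however, avoid flatness.

Put $v_0=b$, $t_1=Hb$ and $t_j=2Hv_{j-1}-v_{j-2}$. Let player $j$ maximize $v_j^\top t_j-\frac12\|v_j\|^2$ on the ball of radius $2$. Then
$$v_j-\mathsf T_j(H)b=\sum_{i\le j}\mathsf U_{j-i}(H)(v_i-t_i).$$
Suppose every player is within $\delta$ of a best response, and $r^2\sqrt{2\delta}\le1$. By induction, $t_j$ lies in the ball, $\|v_j-t_j\|\le\sqrt{2\delta}$, and $v_j$ is within $j^2\sqrt{2\delta}$ of $\mathsf T_j(H)b$. Inverse polynomial tolerance thus suffices for every bounded polynomial filter of degree $r$.

For PCP, ordering the players removes an exponential demand on precision. Letting them respond to one another also reduces the width exponentially.

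### 6.2 What the lower bounds leave out

Minimizing the squared norm of the update (1) recovers the equilibrium at small cost. That loss falls outside Definition 1, because it uses the full products $Hv$ and is also nonlinear in $H$. Its plug-in minibatch gradient is biased, and it is not additive over partitions of the data. These are the two defects that $\mu$-EigenGame was designed to remove, although two independent minibatches would repair the first.

Our model also excludes high-rank measurements, such as the diagonal of $C$. It excludes randomized losses that may fail with small probability, and update rules with incorrect unstable zeros. We do not know whether the bounds extend to these cases.

## 7 Conclusion

For spectral filters computed from few projections, the difference between optimizing and playing a game is the difference between real and complex poles. Inside the spectral range, it becomes the classical gap between polynomial and rational approximation. For principal component projection, designing the update directly saves an exponential factor in width over every objective and hierarchy in our model.

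## A The projection game

**Proof of Lemma 1.** Let $\xi_1,\dots,\xi_r$ list each number $2^{-j}$, $0\le j<\lceil\log_2(1/g)\rceil$, exactly $m$ times. All of them lie in $[g,1]$. Put
$$B(x)=\prod_j(\xi_j+x),\qquad R(x)=\frac{B(x)-B(-x)}{B(x)+B(-x)}.$$
For $x\in[g,1]$, at least $m$ of the $\xi_j$ lie in $[x,2x]$. Hence $|B(-x)/B(x)|\le3^{-m}$ and $|R(x)-1|\le3^{1-m}$. Oddness covers negative $x$.

On the imaginary axis, $R(is)=i\tan\psi(s)$, where $\psi(s)=\sum_j\arctan(s/\xi_j)$ increases from $0$ to $r\pi/2$. Let $s_1,\dots,s_{r/2}$ be the points where $\psi$ is an odd multiple of $\pi/2$. Then the points $\pm is_l$ account for all $r$ poles, and the expansion holds with $c_l=2/\psi'(s_l)>0$.

The bounds $\psi(s)\le rs/g$ and $r\pi/2-\psi(s)\le r/s$ give $g/r\le s_l\le r$. Finally $\sum_lc_l/(1+s_l^2)=R(1)=1$, which bounds $\sum_l c_l$. ∎

**Proof of Lemma 2.** Fix $l$, and write $s=s_l$ and $\zeta=v_l+iw_l$. The update is $\zeta\leftarrow\zeta+\eta(b-(sI-iH_t)\zeta)$. The equilibrium $\zeta^*=(sI-iH)^{-1}b$ has norm at most $1/g$.

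Let $e_t=\mathbb E\|\zeta_t-\zeta^*\|^2$. The noise has conditional mean zero, so
$$e_{t+1}\le\big((1-\eta s)^2+\eta^2+2\eta^2\sigma^2\big)e_t+\frac{2\eta^2\sigma^2}{g^2}\le(1-\eta s)e_t+\frac{2\eta^2\sigma^2}{g^2}.$$
Thus $e_T\le g^{-2}(e^{-\eta sT}+2\eta\sigma^2/s)$. Use $s\ge g/r$, and combine the blocks by Minkowski's inequality. ∎

## B Polynomial rates

**Divided differences.** For a finite set $X\subset\mathbb R$, put $\omega(x)=\prod_{\xi\in X}(x-\xi)$ and
$$\Lambda[h]=\sum_{\xi\in X}\frac{h(\xi)}{\omega'(\xi)},\qquad\|\Lambda\|=\sum_{\xi\in X}\frac1{|\omega'(\xi)|},\qquad\nu_X(\xi)=\frac1{\|\Lambda\|\,|\omega'(\xi)|}.$$
The functional $\Lambda$ annihilates $\mathcal P_{|X|-2}$, its weights alternate in sign, and $|\Lambda[h]|\le\|\Lambda\|\,\|h\|_{\nu_X}$. Partial fractions give
$$\Lambda\Big[\frac{W(x)}{x-z}\Big]=-\frac{W(z)}{\omega(z)}\qquad(\deg W<|X|,\ z\notin X).\tag{5}$$

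Let $K'$ be compact with $\mathcal E_n(f;K')>0$. Chebyshev's alternation theorem gives a set $X\subseteq K'$ of $n+2$ points on which the optimal error is extremal and alternates in sign. Then $|\Lambda[f]|=\|\Lambda\|\,\mathcal E_n(f;K')$, so
$$\|f-p\|_{\nu_X}\ge\mathcal E_n(f;K')\qquad\text{for all }p\in\mathcal P_n.\tag{6}$$

For $q$ as in Theorem 2, we will use $W(x)=q(x)q(-x)=\prod_j(1-a_j^2x^2)$. It satisfies
$$0\le W\le1\ \text{ on }[-1,1],\qquad W(is)\ge1\ \text{ for real }s.\tag{7}$$

**Proof of Theorem 3(a).** Put $v_0=b$ and $v_{r+1}=0$. Maximize
$$\sum_{j=1}^r\delta^j\big(v_j^\top Hv_{j-1}-\tfrac12\|v_j\|^2\big)$$
over $v_1,\dots,v_r$ in the unit ball. At any maximizer, $v_j$ is the projection of $Hv_{j-1}+\delta Hv_{j+1}$ onto the ball. Hence $\|v_j-Hv_{j-1}\|\le\delta$ and $\|v_j-H^jb\|\le j\delta$. Combine $v_0,\dots,v_r$ with the coefficients of the best polynomial, and take $\delta$ small. ∎

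**Proof of Theorem 3(b).** We may assume that the polynomial error is positive. Take $\nu$ from (6) with $n=8r$ and $K'=[-\frac12,\frac12]$. Theorem 2 gives $h$ and $q$.

Let $t$ be the Taylor polynomial of $1/q$ of degree $7r$. The coefficients of $1/q$ are dominated by those of $(1-x)^{-r}$, which equals $4^r$ at $x=3/4$. So for $|x|\le1/2$,
$$|1-qt|\le(3/2)^r\,(2/3)^{7r}\,4^r\le2^{-r}.$$
Since $qh\,t\in\mathcal P_{8r}$, inequality (6) gives
$$\mathcal E_{8r}(f;K')\le\|f-qht\|_\nu\le\epsilon+2^{-r}\|h\|_\nu\le\epsilon+2^{-r}\|f\|_\infty.\qquad∎$$

**Proof of Theorem 3(c).** Write $\mathcal E=\mathcal E_{2r}(\operatorname{sgn};K_g)$. The best polynomial may be taken odd. The functions $x,x^3,\dots,x^{2r-1}$ form a Haar system on $[g,1]$, so its error alternates at $r+1$ points $x_0,\dots,x_r$ of that interval.

Take $X=\{\pm x_j\}$. The error and $\omega'$ are both odd, so $|\Lambda[\operatorname{sgn}]|=\|\Lambda\|\mathcal E$.

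Apply Theorem 2 to $\nu_X$. Since $Wh\in\mathcal P_{2r}$, property (7) gives
$$|\Lambda[W\operatorname{sgn}]|=|\Lambda[W(\operatorname{sgn}-h)]|\le\|\Lambda\|\epsilon.$$
Now use $\operatorname{sgn}x=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{x-is}\,ds$ together with (5) and (7):
$$|\Lambda[W\operatorname{sgn}]|=\frac2\pi\int_0^\infty\frac{W(is)\,ds}{\prod_j(s^2+x_j^2)}\ge\frac2\pi\int_0^\infty\frac{ds}{\prod_j(s^2+x_j^2)}=|\Lambda[\operatorname{sgn}]|.$$
Hence $\epsilon\ge\mathcal E$.

For the explicit bound, let $p$ be an odd best approximation in $\mathcal P_n$, with error $\mathcal E_n\le1$. Then $1-p^2$ is a polynomial of degree at most $n$ in the variable $x^2$. It equals $1$ at $0$ and is bounded by $3\mathcal E_n$ on $[g^2,1]$. The extremal property of Chebyshev polynomials gives $1\le3\mathcal E_n\mathsf T_n\big(\frac{1+g^2}{1-g^2}\big)$, so
$$\mathcal E_n(\operatorname{sgn};K_g)\ge\frac13\Big(\frac{1-g}{1+g}\Big)^n.\tag{8}$$
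∎

## C Flatness

**Proof of Theorem 4.** Assume $\mathcal E_n(f;K')>0$, since otherwise any maximizer will do. Take $\nu$ from (6). Use the setting and Step 1 of Theorem 2, now with $d_\pm\ge r+1$.

In the basis of orthonormal polynomials of degrees $0,\dots,n+1$, the matrix $J$ is tridiagonal, and $\|J\|\le1/2$. We damp the high degrees with exponential weights, in the spirit of Combes and Thomas (1973). Put
$$\alpha_j=(n+1-j)\log3,\qquad\Gamma=\operatorname{diag}(\tanh\alpha_j),\qquad\Sigma=\operatorname{diag}(\operatorname{sech}\alpha_j).$$
The range of $\Gamma$ is $\mathcal P_n$.

We have $1-\tanh\alpha\tanh\beta=\cosh(\alpha-\beta)\operatorname{sech}\alpha\operatorname{sech}\beta$ and $\cosh(\log3)=5/3$. Therefore
$$(I\pm J)-\Gamma(I\pm J)\Gamma=\Sigma\big(I\pm(J+\tfrac23J_{\rm off})\big)\Sigma,$$
where $J_{\rm off}$ is the off-diagonal part of $J$. It equals $(J-EJE)/2$ with $E=\operatorname{diag}((-1)^j)$, so its norm is at most $1/2$. The right side is thus positive semidefinite, and $Q=\Gamma Q_*$ satisfies (3).

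The map $Q$ does not fix $b$. Its slacks still have rank at most $r+1$, so the construction of Step 2 applies. It gives orthogonal matrices $U_1$ and $U_2=U_1(2P-I)$ with
$$PU_i^\top H_0U_iP=PH^*P,\qquad\Pi U_1V\subseteq\mathcal P_n,\qquad b^\top U_1b=\tanh\alpha_0.$$

Let $G$ be the rotation in the plane of $b$ and $U_1b=U_2b$ that takes $U_1b$ to $b$. Then $H_i=(GU_i)^\top H_0GU_i$ lies in $\mathcal O$, and
$$\|H_i-U_i^\top H_0U_i\|_F\le2\|G-I\|_F=4\sqrt{1-\tanh\alpha_0}\le2\cdot3^{-n}.$$
The Lipschitz condition and the joint maximality of $(\theta^*,H^*)$ give, for $i=1,2$,
$$u(\theta^*;H_i)\ge u(\theta^*;H^*)-2L\,3^{-n}\ge\max_\theta u(\theta;H_i)-2L\,3^{-n}.$$

As in Step 2, the targets for $H_1$ and $H_2$ are at distance $2\operatorname{dist}(f,GU_1V)$. Since $GU_1V\subseteq U_1V+\mathbb Rb$, its image under $\Pi$ lies in $\mathcal P_n$. By (6), the two targets are at least $2\mathcal E_n(f;K')$ apart. One of them is therefore at distance at least $\mathcal E_n(f;K')$ from $y(\theta^*)$. ∎

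## D Lower bounds for update rules

If $\theta$ is a zero for $H$, then it is a zero for every admissible $H'$ with $H'P_\theta=HP_\theta$. In both proofs, $H$ has two blocks. The first contains $b$, and the second has dimension at least $r+1$. So the second block contains a unit vector $e\perp V_\theta$.

**Proof of Theorem 1(b).** We may assume $N>r+1$, since otherwise $\mathcal R_{r+1}\le\mathcal E_N$. Let $p=\sum_{k\le N}c_k\mathsf T_k$ be the best polynomial. The rule computes $p$ with error $\epsilon'=\epsilon+\mathcal E_N(f;K)$.

Let $x_1,\dots,x_N$ be the zeros of $\mathsf T_N$. Take $H=\operatorname{diag}(x_i)\oplus0$, with $b=N^{-1/2}(1,\dots,1)$ in the first block, and let $\theta$ be a zero of the rule. For a unit vector $z\perp V_\theta$ in the first block and a zero $\tau$ of $\mathsf U_N$, put
$$H(t)=H+\tau ee^\top+t(ze^\top+ez^\top).$$
This matrix is admissible for $|t|\le N^{-2}$, because $|x_i|,|\tau|\le\cos\frac\pi{2N}\le1-N^{-2}$.

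On that interval, the polynomial $e^\top p(H(t))b$ stays within $\epsilon'$ of the constant $e^\top y(\theta)$. Bernstein's inequality bounds its derivative at $t=0$:
$$\Big|N^{-1/2}\sum_iz_i\,p[x_i,\tau]\Big|\le N^3\epsilon',\tag{9}$$
where $p[\cdot,\cdot]$ is the divided difference.

Put $\kappa_0=1$, $\kappa_j=2$ for $j\ge1$, and $c_k=0$ for $k>N$. The Chebyshev recurrence gives
$$p[x,\tau]=\sum_{0\le j,l<N}c_{j+l+1}\,\kappa_j\mathsf T_j(x)\,\mathsf U_l(\tau).$$
Let $A=(c_{j+l+1})$ be this Hankel matrix, and put $\hat z_j=\kappa_jN^{-1/2}\sum_iz_i\mathsf T_j(x_i)$. Discrete orthogonality gives $\|\hat z\|\ge\|z\|$.

The left side of (9) is $|\sum_l(A\hat z)_l\mathsf U_l(\tau)|$. The $\mathsf U_l$ with $l<N$ are orthonormal for the Gauss quadrature probability measure on the zeros of $\mathsf U_N$. Hence $\|A\hat z\|\le N^3\epsilon'\|\hat z\|$ on a subspace of codimension at most $r+1$, which gives $\sigma_{r+2}(A)\le N^3\epsilon'$.

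We now pass from Hankel singular values to rational approximation, as in Trefethen and Gutknecht (1983). We use the model reduction bound of Glover (1984), stated on the disc. If a real proper rational function $\Phi$ has all its poles in the open unit disc and has Hankel singular values $\sigma_j$, then some such function of degree at most $m$ is within $2\sum_{j>m}\sigma_j$ of $\Phi$ on the unit circle.

Apply this to $\Phi(\zeta)=\sum_{k\ge1}c_k\zeta^{-k}$ with $m=r+1$. At $\zeta=e^{i\alpha}$, the real part of $\Phi$ is $p(\cos\alpha)-c_0$. The real part of the approximant is a rational function of $\cos\alpha$ of degree at most $r+1$, with no pole in $[-1,1]$. Thus $\mathcal R_{r+1}\le\mathcal E_N+2N^4\epsilon'\le3N^4\epsilon'$. ∎

**Proof of Theorem 1(c).** Put $n=r+2$, $\delta=\log(1/(4g))/(r+1)$ and $x_i=2g\exp(i\delta)$ for $0\le i<n$. These points lie in $[2g,\frac12]$. Let $J=\operatorname{diag}(x_i)$ and $H=J\oplus(-I)$, with $b=n^{-1/2}(1,\dots,1)$ in the first block. The target is $b$.

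Let $\theta$ be a zero, and choose a unit vector $z\perp V_\theta$ in the first block. For each $s=x_j$, put
$$\tau=s-\tfrac{s^2}4z^\top(J+sI)^{-1}z\in[\tfrac34s,s],\qquad H'=H+(1-\tau)ee^\top+\tfrac s2(ze^\top+ez^\top).$$
Direct multiplication shows that $\xi=e-\frac s2(J+sI)^{-1}z$ satisfies $H'\xi=-s\xi$. Also $\|\xi\|^2\le5/4$.

The first block and $e$ span an invariant subspace of $H'$. By interlacing and Weyl's inequality, the other eigenvalues there lie in $[2g,\frac34]$. Hence $H'$ is admissible, and its target is $b-2\xi\xi^\top b/\|\xi\|^2$.

Both targets are within $\epsilon$ of $y(\theta)$, so $|\xi^\top b|\le\epsilon\|\xi\|$. With $A_{ij}=x_j/(x_i+x_j)$, this gives $|(A^\top z)_j|\le\sqrt{5n}\,\epsilon$ for every $j$. Therefore $1\le\sqrt5\,n\epsilon\,\|A^{-1}\|$.

Cauchy's inversion formula gives
$$(A^{-1})_{ij}=\frac{4\beta_i\beta_jx_j}{x_i+x_j},\qquad\beta_i=\prod_{k\ne i}\frac{x_i+x_k}{x_i-x_k}.$$
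Moreover,
$$\log|\beta_i|\le2\sum_{l\ge1}\log\coth\frac{l\delta}2\le\frac2\delta\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2}{2\delta}.$$
So $\|A^{-1}\|\le4n\exp(\pi^2/\delta)$. The claim follows because $4\sqrt5<9$. ∎

## E Temporal-difference learning

**Proof of Theorem 5.** Put $s=\sqrt{1-\gamma^2}/\gamma$. Then $\sqrt{1+s^2}=1/\gamma$ and $s+\sqrt{1+s^2}=1/\rho$.

*Lower bound.* Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ so that $b$ is real. For real symmetric $H$ with $\|H\|\le1$, the operator $F=\gamma I+i\sqrt{1-\gamma^2}\,H$ has norm at most one. Its fixed point satisfies
$$\gamma\sqrt{1-\gamma^2}\;w^*=f(H)b,\qquad f(x)=\frac{i}{x+is}.$$

The real and imaginary parts of the vectors in $V_\theta$ span a space of dimension at most $2r+1$. The compression of $H$ to that space determines $P_\theta FP_\theta$. We therefore have a hierarchy of width $2r$ for $f$ in dimension $d/2\ge8r+2$, with error $\gamma\sqrt{1-\gamma^2}\,\epsilon$.

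Let $X$ be the $4r+2$ extreme points of $\mathsf T_{4r+1}$ in $[-1,1]$. Then $\omega=2^{-4r}(x^2-1)\mathsf U_{4r}$ and $\|\Lambda\|=|\Lambda[\mathsf T_{4r+1}]|=2^{4r}$. The closed form of $\mathsf U_{4r}$ gives $\|\Lambda\|\,|\omega(-is)|\le\rho^{-4r-1}/\gamma$.

Apply Theorem 2 to $\nu_X$ at width $2r$. Since $Wh\in\mathcal P_{4r}$, equations (5) and (7) yield
$$\gamma\sqrt{1-\gamma^2}\,\epsilon\ge\frac{|\Lambda[Wf]|}{\|\Lambda\|}=\frac{W(-is)}{\|\Lambda\|\,|\omega(-is)|}\ge\gamma\rho^{4r+1}.$$

*Upper bound.* We use the splitting of Concus and Golub (1976). Write $I-\gamma F=S-A$, where
$$S=I-\tfrac\gamma2(F+F^\top)\succeq(1-\gamma)I,\qquad A=\tfrac\gamma2(F-F^\top).$$
Player $1$ maximizes $b^\top v_1-\frac12v_1^\top Sv_1$. Player $j>1$ maximizes $v_j^\top Av_{j-1}-\frac12v_j^\top Sv_j$. On balls of radius $(1-\gamma)^{-r}$, the unique equilibrium is $v_j=B^{j-1}S^{-1}b$, where $B=S^{-1}A$. Also $w^*=(I-B)^{-1}v_1$.

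The operator $B$ is skew-adjoint in the inner product defined by $S$. Each eigenvalue has the form $i\gamma\operatorname{Im}z/(1-\gamma\operatorname{Re}z)$, where $z$ lies in the numerical range of $F$. Since $\gamma\operatorname{Re}z+\sqrt{1-\gamma^2}\,|\operatorname{Im}z|\le1$, its modulus is at most $1/s$.

Define a real polynomial $p\in\mathcal P_{r-1}$ by
$$1-(1-x)p(x)=\mathsf T_r(isx)/\mathsf T_r(is).$$
Output $p(B)v_1$, which is a fixed linear combination of the $v_j$. For even $r$ we have $|\mathsf T_r(is)|\ge\rho^{-r}/2$, so the error in the $S$-norm is at most $2\rho^r\|w^*\|_S$. Finally $\|w^*\|_S^2=b^\top w^*\le1/(1-\gamma)$ and $S\succeq(1-\gamma)I$. The Euclidean error is therefore at most $2\rho^r/(1-\gamma)$. ∎
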